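# ON THE MOSCO-COMPACTNESS OF CONVEX FUNCTIONS UP TO A CHANGE OF VARIABLES.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every sequence of convex functions on a separable Hilbert space, or on $L^p[0,1]$ with $1<p<\infty$, has a subsequence that Mosco converges, possibly to an improper function, after composition with linear isometries. Neither equi-coercivity nor equi-lower semicontinuity is assumed. Among separable reflexive spaces $X$, this property holds exactly for the $\aleph_0$-categorical ones. If the limit may be defined on a larger separable reflexive space, compactness holds exactly when $X$ is superreflexive. We also treat linear changes of variables that are uniformly bounded together with their inverses. For $X$ with the uniform approximation property, these suffice exactly when $X$ is superreflexive and contains a complemented copy of every separable complemented subspace of its ultrapowers. We end with applications to convex integral functionals that are uniformly bounded on bounded sets, and to gradient flows.

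## Introduction

Much of the usefulness of epi-convergence comes from its compactness on second countable spaces ([2], [11]). Mosco convergence [19] asks for the same epi-limit under norm convergence and under weak convergence. It is the notion that carries conjugates, resolvents and gradient flows to the limit, but it has no comparable compactness theorem. The known sufficient conditions force the two limits to agree from the outset. One of them is equi-coercivity in the norm topology. Another is weak equi-lower semicontinuity, which was shown to give Mosco-compactness by Bagh [5], following work of Dolecki, Salinetti and Wets [13]. That some condition is needed is seen in [5, Example 3.6]: the segments joining $0$ to $e_1+e_{n+1}$ in $\ell^2$ have no Mosco convergent subsequence.

These segments are rotations of one another. We prove that, for convex functions on a separable Hilbert space, rotation accounts for every failure of compactness. Given any such sequence $f_n$, there are orthogonal maps $g_n$ such that a subsequence of $f_n\circ g_n$ Mosco converges. The limit may be improper, as for $f_n\equiv n$.

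Our main purpose is to find the separable reflexive spaces $X$ on which a result of this kind holds. In Section 2 the limit is allowed to live on a larger separable reflexive space, and the answer is that $X$ must be superreflexive, which is also sufficient (Theorem 2.4). The strong and weak epi-limits of a convex sequence are then a section and a projection of one convex function. In Section 3 the space is kept fixed. A group of isometries restores compactness if and only if it is oligomorphic, and for the full isometry group this means that $X$ is $\aleph_0$-categorical (Theorem 3.2). Since Mosco convergence does not depend on the choice of norm, we then allow automorphisms that are uniformly bounded together with their inverses. We obtain a criterion that involves only sequences of vectors and linear functionals. Under the uniform approximation property it becomes a condition on the complemented subspaces of $X$ (Theorem 3.6). All three theorems have a version for nonconvex functions, in which the weak lower limit is bounded below by the weak lower semicontinuous hull of the strong limit. Section 4 returns to the integral functionals of [5], under convexity and boundedness assumptions.

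Convergence on varying spaces goes back to Stummel [22], and its Mosco form to Kuwae and Shioya [17]. In these works the relation between the spaces is part of the data. The same is true of periodic and stochastic unfolding ([9], [14]), where the larger space comes from the structure of the coefficients. Here it is built from an arbitrary sequence of functions. Compactness after relabelling or enlarging the underlying space is known for particular objects, such as kernels [18], bounded linear operators [3] and $\sigma$-fields [1]. We know of no earlier result for arbitrary convex functions, nor of a converse. Our tools include separable reduction [8], the back-and-forth method of model theory ([6], [7]), Pełczyński's decomposition method [20] and Pisier's theorem on commuting projections [21].

## 1. Preliminaries

Throughout, $X\neq\{0\}$ is a real separable reflexive Banach space. Functions take their values in $[-\infty,+\infty]$, and a function is *convex* if its epigraph is convex. We write $\operatorname{cl}_wF$ for the largest weakly lower semicontinuous (lsc.) minorant of $F$. Subsequences are not relabelled.

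A *scheme* consists of a separable reflexive space $Y$, maps $J_n:Y\to X$ and $J_n':Y^*\to X^*$, not necessarily linear, and a constant $C\ge1$. We require that, for all $y,z\in Y$, $\varphi,\psi\in Y^*$ and $t\in\mathbb R$,

$$\|J_n(y+tz)-J_ny-tJ_nz\|\to0,\qquad \|J'_n(\varphi+t\psi)-J'_n\varphi-tJ'_n\psi\|\to0,\tag{1.1}$$

$$\limsup\|J_ny\|\le C\|y\|,\qquad \limsup\|J'_n\varphi\|\le C\|\varphi\|,\qquad\langle J_n'\varphi,J_ny\rangle\to\langle\varphi,y\rangle.\tag{1.2}$$

A sequence $x_n$ in $X$ converges *strongly* to $y\in Y$ along the scheme, written $x_n\overset{s}{\to}y$, if $\|x_n-J_ny\|\to0$. It converges *weakly*, written $x_n\overset{w}{\to}y$, if it is bounded and $\langle J'_n\varphi,x_n\rangle\to\langle\varphi,y\rangle$ for all $\varphi\in Y^*$. The definitions for sequences in $X^*$ are symmetric.

Strong convergence implies weak convergence, and the pairing of a strongly and a weakly convergent sequence converges to the pairing of the limits. If $x_n\overset{w}{\to}y$, then $\|y\|\le C\liminf\|x_n\|$. A diagonal argument shows that every bounded sequence in $X$ or $X^*$ has a weakly convergent subsequence along the scheme.

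We say that functions $f_n$ on $X$ converge along the scheme in the *relaxed Mosco sense* to a norm-lsc. function $F$ on $Y$, if for every $y\in Y$:

(M1) there is a sequence $x_n\overset{s}{\to}y$ with $\limsup f_n(x_n)\le F(y)$;

(M2) $\liminf f_n(x_n)\ge F(y)$ whenever $x_n\overset{s}{\to}y$;

(M3) $\liminf f_n(x_n)\ge \operatorname{cl}_wF(y)$ whenever $x_n\overset{w}{\to}y$.

They *Mosco converge* if (M1) holds and (M3) holds with $F$ in place of $\operatorname{cl}_wF$. When no scheme is mentioned, we take $Y=X$ and the identity maps. This gives the usual sequential definition of [19], which we use instead of the definition by weak neighborhoods in [5].

Both notions pass to subsequences, as one sees by filling the missing terms with $J_ny$. If the $f_n$ are convex, then (M1) and (M2) make $F$ convex, so that $\operatorname{cl}_wF=F$. *For convex functions, relaxed Mosco convergence therefore implies Mosco convergence.*

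We use two kinds of schemes. A sequence of isomorphisms $T_n$ is *admissible* if $\sup_n(\|T_n\|+\|T_n^{-1}\|)<\infty$. Admissible automorphisms of $X$ define a scheme with $Y=X$, $J_n=T_n$ and $J_n'=(T_n^{-1})^*$. Convergence of $f_n$ along it is ordinary convergence of $f_n\circ T_n$.

A *dilation* is a scheme with $C=1$ in which $X$ and $X^*$ are closed subspaces of $Y$ and $Y^*$, and $J_nx\to x$, $J'_n\xi\to\xi$ in norm for all $x\in X$, $\xi\in X^*$. By (1.2), $J_ny$ then has an ordinary weak limit $Py$ in $X$. The map $P$ is a contractive projection of $Y$ onto $X$, and $P^*$ projects $Y^*$ onto $X^*$.

Ultrapowers are taken along free ultrafilters on countable sets. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and identify $X$ with the constant sequences in $X_{\mathcal U}$. Recall that $X$ is *superreflexive* if every separable space that is finitely representable in $X$ is reflexive.

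**Theorem 1.1.** [15] *A Banach space $Z$ is superreflexive if and only if $Z_{\mathcal U}$ is reflexive. In that case $Z_{\mathcal U}$ is superreflexive and its dual is $(Z^*)_{\mathcal U}$. A space has the uniform approximation property if and only if its ultrapowers have the bounded approximation property.*

**Theorem 1.2.** [4, Proposition 2.3] *Every group of linear isometries of a superreflexive space preserves an equivalent norm that is uniformly convex and has a uniformly convex dual norm.*

**Theorem 1.3.** [21] *If $Z$ does not contain the spaces $\ell_1^n$ uniformly, in particular if $Z$ is superreflexive, there is a constant $\kappa$ such that every finite family of commuting contractive projections $P_1,\dots,P_k$ on $Z$ satisfies*

$$\Big\|\sum_{j=1}^k(I-P_j)\prod_{l\ne j}P_l\Big\|\le\kappa .$$

Pisier shows that the semigroups $\prod_j(P_j+e^{-t}(I-P_j))$ extend holomorphically to a fixed sector, with a fixed bound. The operator above is the coefficient of $e^{-t}$, and it is recovered by integrating over a vertical segment of length $2\pi$ in the sector.

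A group $G$ of linear isometries of $X$ is (approximately) *oligomorphic* if, for all $k$ and $\varepsilon>0$, there are finitely many orbits of the diagonal action on $X^k$ such that every $k$-tuple from the unit ball is within $\varepsilon$ of one of them. This condition is the same for all equivalent $G$-invariant norms. A separable space is *$\aleph_0$-categorical* if, up to isometry, it is the only separable model of its theory. We need this notion only through the next theorem.

**Theorem 1.4.** [6, Sections 12 and 17]; see also [7], [10]. *A separable Banach space is $\aleph_0$-categorical if and only if its group of linear isometries is oligomorphic. The orthogonal group of a separable Hilbert space is oligomorphic, and so is the group of isometric lattice automorphisms of $L^p[0,1]$, $1\le p<\infty$.*

## 2. The compactness of sequences on a superreflexive space

Up to the end of Proposition 2.2, $X$ is superreflexive. By a *pair* $(Y,Y')$ we mean separable closed subspaces $Y\subset X_{\mathcal U}$ and $Y'\subset X^*_{\mathcal U}$. As in [8], a family of pairs is *rich* if every pair is contained in a member, and the closure of the union of any increasing sequence of members is a member. A countable intersection of rich families is rich: one takes an increasing sequence that visits each family infinitely often.

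A pair is *normal* if $X\subset Y$, $X^*\subset Y'$, and each of $Y,Y'$ is $1$-norming for the other. Each of these requirements defines a rich family, so the normal pairs form a rich family. For a normal pair, $Y'$ is a closed subspace of $Y^*$ that separates the points of the reflexive space $Y$. Hence $Y'=Y^*$. Restricting the elements of $X_{\mathcal U}$ to $Y'$ gives a contractive projection of $X_{\mathcal U}$ onto $Y$.

**Lemma 2.1.** *Let $(Y,Y')$ be normal. Let $D\subset Y$ and $D'\subset Y'$ be countable dense $\mathbb Q$-linear subspaces that contain dense subsets of $X$ and $X^*$. Choose a representative $(d_n)$ for each $d\in D\cup D'$. Then there are an infinite set $N\subset\mathbb N$ and a dilation $(Y,J_n,J_n')_{n\in N}$ with $J_nd=d_n$ on $D$ and $J'_nd=d_n$ on $D'$. We may require $N$ to lie, up to finite sets, in each of countably many given members of $\mathcal U$.*

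**Proof.** Consider the sequences $\|d_n\|$, $\|(d+qe)_n-d_n-qe_n\|$ and $\|x_n-x\|$, for $d,e\in D$, $q\in\mathbb Q$ and $x\in D\cap X$. Add their analogues for $D'$ and the pairings $\langle d'_n,d_n\rangle$. Their convergence along $\mathcal U$ is expressed by countably many members of $\mathcal U$. Choose $N$ almost contained in these members and in the given ones.

Then $d\mapsto(d_n)_{n\in N}$ is a $\mathbb Q$-linear isometry of $D$ into $\ell^\infty(N,X)/c_0(N,X)$, and it extends to a linear isometry on $Y$. Let $(J_ny)$ represent the image of $y$, and define $J'_n$ in the same way. This gives (1.1) and the two bounds in (1.2), with $C=1$. The remaining properties hold on dense sets, and hence everywhere. $\square$

**Proposition 2.2.** *Given countably many sequences of functions on $X$, there is a rich family of normal pairs with the following property. For each pair in the family, and any choice of $D$, $D'$ and representatives, the set $N$ of Lemma 2.1 can be chosen so that all the sequences converge along the dilation in the relaxed Mosco sense.*

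**Proof.** Each sequence will impose countably many conditions, so it is enough to treat one sequence $f_n$. For $r\in\mathbb Q$ and $R\in\mathbb N$, let $C_{r,R}\subset X_{\mathcal U}$ consist of the classes of sequences with $\|x_n\|\le R$ and $f_n(x_n)\le r$ for $\mathcal U$-almost all $n$. We impose the conditions

$$C_{r,R}\cap Y\ \text{ is dense in }C_{r,R}\text{ for the topology }\sigma(X_{\mathcal U},Y').\tag{2.1}$$

On bounded sets this topology has a countable base, so (2.1) can be achieved by adding countably many points to $Y$. The condition passes to closures of increasing unions because $C_{r,R}$ is bounded. Thus the normal pairs satisfying (2.1) for all $r,R$ form a rich family. Fix one of them.

For $d\in D$ and rational $\rho>0$, put

$$m(d,\rho)=\lim_{\mathcal U}\ \inf\{f_n(x):\|x-d_n\|<\rho\}.$$

For $\varphi^1,\dots,\varphi^k\in D'$, an open box $B\subset\mathbb R^k$ with rational vertices, and $r,R$ as above, put

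$$E=\big\{n:\text{ some }x\in X\text{ has }\|x\|\le R,\ f_n(x)\le r,\ (\langle\varphi^j_n,x\rangle)_{j\le k}\in B\big\}.\tag{2.2}$$

Choose $N$ so that every $m(d,\rho)$ is a limit along $N$, and so that $N\cap E$ is finite whenever $E\notin\mathcal U$. Define the lsc. function

$$F(y)=\sup\{m(d,\rho):\|y-d\|<\rho\}.$$

If $x_n\overset{s}{\to}y$ and $\|y-d\|<\rho$, then eventually $\|x_n-d_n\|<\rho$. This gives (M2). Taking $\|y-d\|<\rho<1/k$, we obtain

$$\limsup_n\ \inf\{f_n(x):\|x-J_ny\|<2/k\}\le m(d,\rho)\le F(y),$$

and (M1) follows by a diagonal argument. The definition of $m$ also shows that $F\le r$ on $C_{r,R}\cap Y$.

Now let $x_n\overset{w}{\to}y$. Take a rational $r>\liminf f_n(x_n)$ and an integer $R\ge\sup\|x_n\|$; if there is no such $r$, (M3) is trivial. Whenever $B$ contains $(\langle\varphi^j,y\rangle)_j$, the set (2.2) meets $N$ infinitely often, and so it belongs to $\mathcal U$. Hence some $z\in C_{r,R}$ has $(\langle\varphi^j,z\rangle)_j\in\overline B$.

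By (2.1), $y$ lies in the $\sigma(Y,D')$-closure of $C_{r,R}\cap Y$. This set is bounded, so that closure is its weak closure. Therefore $\operatorname{cl}_wF(y)\le r$, which proves (M3). $\square$

All our converse statements rest on the next lemma, where $X$ is only assumed separable and reflexive. It stores countably many sequences of vectors and functionals in one sequence of convex functions. The vectors become corners of the graph, and the functionals become slopes of flat pieces.

**Lemma 2.3.** *Given countably many bounded sequences in $X$ and in $X^*$, there are continuous convex functions $f_n:X\to\mathbb R$ with the following property. If a subsequence of $f_n$ Mosco converges along a scheme, then along a further subsequence all the given sequences converge strongly in that scheme.*

**Proof.** Fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$, and let $r=1/16$. After multiplying each given sequence by a positive constant, we list them as $(u^j_n)_n\subset X$ for odd $j\ge3$ and $(v_n^j)_n\subset X^*$ for even $j\ge2$, with all norms at most $r$. Put $v^0_n=re^*$ and $u_n^1=0$. Define

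$$h_n^j(z)=\begin{cases}\langle v^j_n,z\rangle& j\text{ even},\\ r\|z-u_n^j\|& j\text{ odd},\end{cases}\qquad \ell^j_n(x)=j\langle e^*,x\rangle-\frac{j^2}2+h^j_n(x-je),$$

and let $f_n=\sup_{j\ge0}\ell_n^j$. Since $|h^j_n(z)|\le r(\|z\|+r)$, the convex functions $f_n$ are uniformly bounded on bounded sets, and hence continuous. If $\|z\|\le1/4$ and $m=|j-k|\ge1$, then

$$\ell^j_n(je+z)-\ell^k_n(je+z)\ge\frac{m^2}2-\frac m4-rm-2r\Big(\frac14+r\Big)>0 .$$

Consequently

$$f_n(je+z)=\ell_n^j(je+z)\qquad\text{for }\|z\|\le 1/4.\tag{2.3}$$

Suppose that $f_n$ Mosco converges along a scheme with constant $C$. Pass to a subsequence along which all $u_n^j$, all $v^j_n$ and the constant sequences $e$, $e^*$ converge weakly in the scheme. Along this and every further subsequence,

$$x_n\overset{w}{\to}y\ \Longrightarrow\ \text{there is }x'_n\overset{s}{\to}y\text{ with }\limsup f_n(x_n')\le\liminf f_n(x_n).\tag{2.4}$$

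(a) *If $j$ is even and the constant sequence $je$ converges strongly, then so does $\psi_n=je^*+v_n^j$.*

Let $\psi$ be the weak limit of $\psi_n$, and suppose that $\|\psi_n-J'_n\psi\|\ge\delta>0$ along a subsequence. Put $\varepsilon=1/(8C^2)$, and choose $z_n$ with $\|z_n\|\le\varepsilon$ and $\langle\psi_n-J'_n\psi,z_n\rangle\le-\varepsilon\delta$. We may assume $z_n\overset{w}{\to}z$, so that

$$\limsup\langle\psi_n,z_n\rangle\le\langle\psi,z\rangle-\varepsilon\delta .$$

Apply (2.4) to $je+z_n$. It gives a sequence $je+z'_n$ with $z_n'\overset{s}{\to}z$, and $\limsup\|z_n'\|\le C^2\varepsilon<1/4$. By (2.3), $f_n(je+\cdot)=j^2/2+\langle\psi_n,\cdot\rangle$ on the ball of radius $1/4$. Thus

$$\langle\psi,z\rangle=\lim\langle\psi_n,z_n'\rangle\le\liminf\langle\psi_n,z_n\rangle,$$

a contradiction.

(b) *If $j$ is odd and the constant sequence $e^*$ converges strongly, then so does $p_n=je+u_n^j$.*

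Let $p'_n$ be given by (2.4) for $x_n=p_n$. By (2.3), $f_n(p_n)=j\langle e^*,p_n\rangle-j^2/2$, and so

$$f_n(p_n')\ge\ell^j_n(p'_n)=f_n(p_n)+j\langle e^*,p_n'-p_n\rangle+r\|p_n'-p_n\|.$$

The middle term tends to $0$, because $p'_n-p_n\overset{w}{\to}0$ and $e^*$ converges strongly. Hence $\|p'_n-p_n\|\to0$, which proves (b).

Now (a) with $j=0$ shows that $e^*$ converges strongly. Then (b) with $j=1$ shows the same for $e$. The other cases of (a) and (b) give the conclusion. $\square$

**Theorem 2.4.** *For a separable reflexive space $X$, the following are equivalent.*

*(i) Every sequence of convex functions on $X$ has a subsequence that Mosco converges along some scheme.*

*(ii) For any countably many sequences of functions on $X$, there are a common subsequence and a dilation along which they all converge in the relaxed Mosco sense.*

*(iii) $X$ is superreflexive.*

**Proof.** Proposition 2.2 gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is clear. Assume (i), and let $Z$ be separable and finitely representable in $X$. Choose increasing finite-dimensional subspaces $Z_n$ with dense union, and linear maps $L_n:Z_n\to X$ with $\|z\|\le\|L_nz\|\le(1+1/n)\|z\|$. Apply Lemma 2.3 to the sequences $L_nz$, where $z$ runs through a countable algebraic basis of $\bigcup Z_n$ and undefined terms are set to $0$.

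We obtain a subsequence, a scheme and a linear map $L$ such that $L_nz\overset{s}{\to}Lz$ for all $z\in\bigcup Z_n$. Then $C^{-1}\|z\|\le\|Lz\|\le C\|z\|$. Thus $Z$ embeds isomorphically in $Y$, and it is reflexive. $\square$

The limit along a dilation determines the two epi-limits on $X$ itself.

**Corollary 2.5.** *Suppose that $f_n$ Mosco converges to $F$ along a dilation. Then $f_n$ epi-converges in the norm of $X$ to $F|_X$. The sequential lower and upper epi-limits of $f_n$ for the weak topology of $X$ both equal*

$$x\mapsto\inf\{F(y):Py=x\}.$$

**Proof.** For $x\in X$, the relation $x_n\overset{s}{\to}x$ is norm convergence, which gives the first claim. If $x_n\overset{w}{\to}y$, then $x_n$ converges weakly in $X$ to $Py$. The upper bound therefore follows from (M1). For the lower bound, let $x_n$ converge weakly to $x$. Pass to a subsequence that realizes $\liminf f_n(x_n)$ and satisfies $x_n\overset{w}{\to}y$. Then $Py=x$ and $F(y)\le\liminf f_n(x_n)$. $\square$

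**Remark:** For the indicator functions of the segments $[0,e_1+e_{n+1}]$, one can take $Y=\ell^2\oplus\mathbb R$ and $J_n(x,t)=x+te_{n+1}$. The limit is the indicator function of $[0,(e_1,1)]$. Its section is $\{0\}$ and its projection is $[0,e_1]$, which are the two limits found in [5].

## 3. The case of a fixed space

We now ask when a dilation can be replaced by a change of variables in $X$. An admissible sequence of isomorphisms $S_n:Y\to X$ *realizes* a dilation if, for all $y\in Y$ and $\varphi\in Y^*$,

$$\|S_ny-J_ny\|\to0,\qquad\|S_n^*J_n'\varphi-\varphi\|\to0.\tag{3.1}$$

Strong and weak convergence of $x_n$ along the dilation then mean strong and weak convergence of $S_n^{-1}x_n$ in $Y$. So if $f_n$ converges to $F$ along the dilation and $\theta:X\to Y$ is any fixed isomorphism, then $f_n\circ S_n\theta$ converges to $F\circ\theta$ on $X$ in the same sense.

Let $G$ be a group of linear isometries of $X$. Call a map $\theta:X\to X_{\mathcal U}$ *inner* if $\theta x=(g_nx)_{\mathcal U}$ for some sequence $g_n\in G$. The next lemma is a form of the back-and-forth argument behind Theorem 1.4; for (i), compare [7, Section 2.1].

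**Lemma 3.1.** *Let $G$ be oligomorphic.*

*(i) Every separable subspace of $X_{\mathcal U}$ lies in the range of an inner map.*

*(ii) The closure of the union of an increasing sequence of ranges of inner maps is the range of an inner map.*

**Proof.** On sequences $a=(a^i)$ from the unit ball of $X$, consider the complete $G$-invariant metric $\Delta(a,b)=\sum2^{-i}\|a^i-b^i\|$. The pseudometric $\delta(a,b)=\inf_{g}\Delta(ga,b)$ is totally bounded by hypothesis. It is also complete, since a sequence with summable $\delta$-steps can be moved by $G$, term by term, to one with summable $\Delta$-steps. Hence it is compact.

Given vectors $z^i=(x_n^i)_{\mathcal U}$ with $\|x^i_n\|\le1$, let $a$ be a $\delta$-limit along $\mathcal U$ of $x_n=(x^i_n)_i$. Choose $g_n$ with $\Delta(g_na,x_n)\le\delta(a,x_n)+1/n$. Then $z^i=(g_na^i)_{\mathcal U}$ for all $i$, which proves (i).

For (ii), let the ranges $Y_k=\theta_k(X)$ increase, and let $Y$ be the closure of their union. Suppose that $\theta_k$ and $\theta_{k+1}$ are given by $g_n$ and $g_n'$. For each $x$, the vectors $(g'_n)^{-1}g_nx$ converge in norm along $\mathcal U$ to $\theta_{k+1}^{-1}\theta_kx$. So for a suitable $h\in G$, the inner map $\theta_{k+1}h$, whose range is still $Y_{k+1}$, is as close as we wish to $\theta_k$ on a given finite set.

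Take a dense sequence $(x^i)$ in the unit ball of $X$ and dense sequences $(y^{l,i})_i$ in $Y_l$. By induction we may arrange that $\|\theta_{k+1}x-\theta_kx\|\le2^{-k}$ for $x\in A_k$, where the finite sets $A_k$ increase and contain $x^i$ and $\theta_k^{-1}y^{l,i}$ for $i,l\le k$. Then $\theta_k$ converges pointwise to a linear isometry $\theta:X\to Y$. It is onto, because $\|\theta\theta_k^{-1}y^{l,i}-y^{l,i}\|\le2^{1-k}$ for $k\ge i,l$.

Finally, write $\theta x^i=(z_n^i)_{\mathcal U}$ with $\|z_n^i\|\le 1$. For every $k$,

$$\lim_{\mathcal U}\delta\big((x^i)_i,(z^i_n)_i\big)\le\sum_i2^{-i}\|\theta_kx^i-\theta x^i\| .$$

The left side is therefore $0$. Choosing $g_n$ as in (i), we see that $\theta$ is inner. $\square$

**Theorem 3.2.** *Let $G$ be a group of linear isometries of a separable reflexive space $X$. The following are equivalent.*

*(i) For every sequence of convex functions $f_n$ on $X$, there are a subsequence and $g_n\in G$ such that $f_n\circ g_n$ Mosco converges.*

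*(ii) For any countably many sequences of functions $(f^i_n)_n$ on $X$, there are a subsequence and $g_n\in G$ such that every $f^i_n\circ g_n$ converges in the relaxed Mosco sense.*

*(iii) $G$ is oligomorphic.*

*In particular, (i) holds for the full isometry group if and only if $X$ is $\aleph_0$-categorical.*

**Proof.** Clearly (ii) implies (i). If (iii) fails, there are $k$, $\varepsilon>0$ and $k$-tuples $x_n$ from the unit ball whose orbits are at mutual distance at least $\varepsilon$. If (i) held, Lemma 2.3 would give a subsequence and $g_n\in G$ for which $g_n^{-1}x_n$ converges in norm. This is impossible, so (i) implies (iii).

Assume (iii). By Lemma 3.1(i), every separable closed subspace of $X_{\mathcal U}$ is reflexive, so $X$ is superreflexive. By Theorem 1.2, we may assume that $X^*$ is uniformly convex. By Lemma 3.1, the pairs in which $Y$ is the range of an inner map form a rich family. Choose such a pair in the family of Proposition 2.2, and write $Y=\theta(X)$ with $\theta x=(g_nx)_{\mathcal U}$.

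Put $S_n=g_n\theta^{-1}$, and use $S_nd$ as the representative of $d\in D$. The resulting dilation satisfies the first half of (3.1), by density. For the second half, let $\|\varphi\|=\|y\|=\langle\varphi,y\rangle=1$. The functionals $J'_n\varphi$ and $(S_n^{-1})^*\varphi$ have norms tending to $1$, and their values at the unit vector $S_ny$ tend to $1$. By uniform convexity their difference tends to $0$. Thus $S_n$ realizes the dilation. Since $S_n\theta=g_n$, (ii) follows. $\square$

**Corollary 3.3.** *Every sequence of convex functions on a separable Hilbert space has a subsequence that Mosco converges after composition with orthogonal maps. The same holds on $L^p[0,1]$, $1<p<\infty$, with isometric lattice automorphisms.*

**Proof.** Theorems 1.4 and 3.2. $\square$

**Remark:** Without convexity, the word "relaxed" cannot be dropped. The indicator function of the unit sphere of $\ell^2$ is invariant under rotations, and as a constant sequence it does not Mosco converge.

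We turn to arbitrary admissible automorphisms. The back-and-forth argument no longer applies, because the norms of the operators could grow at every step. We shall use instead the following condition.

**(C)** *$X$ is superreflexive, and every separable complemented subspace of an ultrapower of $X$ is isomorphic to a complemented subspace of $X$.*

The first step is to absorb the complement of $X$ in $Y$ while hardly moving the points of $X$.

**Lemma 3.4.** *Assume (C). For all pairs in a rich family of normal pairs, there are admissible isomorphisms $R_m:Y\to X$ such that, in norm,*

$$R_mx\to x\quad(x\in X\subset Y),\qquad R_m^*\xi\to\xi\quad(\xi\in X^*\subset Y^*).\tag{3.2}$$

**Proof.** For a superreflexive space $Z$, let $P^Z$ be the contractive projection of $Z_{\mathcal U}$ onto $Z$ given by the weak limit along $\mathcal U$. Its adjoint is $P^{Z^*}$. It commutes with $T_{\mathcal U}$ for every bounded operator $T$ on $Z$. Write $P=P^X$.

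Put $X_0=X$ and $X_k=(X_{k-1})_{\mathcal U}$. An element of $X_k$ is represented by a bounded family $x(n_1,\dots,n_k)$ in $X$, and its norm is $\lim_{n_1}\cdots\lim_{n_k}\|x(n_1,\dots,n_k)\|$, with all limits taken along $\mathcal U$. Let $\iota_j:X_{\mathcal U}\to X_k$ be the isometry $(\iota_jz)(n_1,\dots,n_k)=z_{n_j}$.

We define projections $P_1,\dots,P_k$ on $X_k$ by induction on $k$. Let $P_1=P^{X_{k-1}}$, and let $P_{j+1}$ be the ultrapower of the projection $P_j$ of $X_{k-1}$. Thus $P_j$ takes the weak limit in the variable $n_j$. These projections are contractive and they commute. By induction, and because closed subspaces are weakly closed,

$$P_j\iota_j=\iota_jP,\qquad P_l\iota_j=\iota_j\quad(l\ne j),\qquad\Big(\prod_{l\neq j}P_l\Big)X_k=\iota_j(X_{\mathcal U}).$$

The adjoints $P_j^*$ are given by the same construction for $X^*$.

It follows that $\Pi_k=\sum_j(I-P_j)\prod_{l\ne j}P_l$ projects $X_k$ onto $\sum_j\iota_j(\ker P)$, and that $\Pi_k^*$ projects $X_k^*$ onto $\sum_j\iota_j(\ker P^*)$. The $\ell^2$-sum of all the $X_k$ is finitely representable in $\ell^2(X)$, and hence superreflexive. Theorem 1.3, applied to this sum, gives $\|\Pi_k\|\le\kappa$ for all $k$.

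For finite sequences $w=(w_j)$ in $\ker P$ and $\psi=(\psi_j)$ in $\ker P^*$, put

$$|w|=\Big\|\sum\iota_jw_j\Big\|,\qquad|\psi|=\Big\|\sum\iota_j\psi_j\Big\|,\qquad\langle\psi,w\rangle=\sum\langle\psi_j,w_j\rangle .$$

Inserting a zero entry does not change these norms. Replacing an entry by zero does not increase them, as we see by applying $P_j$ or $P_j^*$. For $j\ne l$ we have $\langle\iota_j\psi_j,\iota_lw_l\rangle=\langle\iota_j\psi_j,P_l\iota_lw_l\rangle=0$. So $\langle\psi,w\rangle$ is the pairing of $\sum\iota_j\psi_j$ with $\sum\iota_jw_j$. Applying $\Pi_k^*$ to a norming functional, we find for every $w$ a $\psi$ with $|\psi|\le\kappa$ and $\langle\psi,w\rangle=|w|$. The symmetric statement also holds.

For a pair containing $(X,X^*)$, put $W=(I-P)Y$ and $W'=(I-P^*)Y'$. We impose the two conditions

$$|w|\le\kappa\sup_{|\psi|\le1}\langle\psi,w\rangle,\qquad|\psi|\le\kappa\sup_{|w|\le1}\langle\psi,w\rangle,\tag{3.3}$$

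where $w$ and $\psi$ now range over finite sequences in $W$ and $W'$. The first can be achieved by adding countably many elements to $Y'$, and the second by adding countably many to $Y$. Each passes to closures of increasing unions. Hence the normal pairs satisfying (3.3) form a rich family. Fix one of them.

Let $V$ and $V'$ be the completions of the finitely supported sequences in $W$ and $W'$. They embed isometrically in the ultraproduct $(X_k)_{\mathcal U}$ and in its dual, and the pairing is preserved. This ultraproduct is an ultrapower of $X$ over the countable set $\bigsqcup_k\mathbb N^k$. In particular $V$ is reflexive, and (3.3) shows that the natural map $V'\to V^*$ is an isomorphism. Restriction to $V'$ therefore defines a bounded projection of the ultrapower onto $V$. By (C), we may write $X\cong Z\oplus V$ for some space $Z$.

Define $\sigma_m:V\oplus W\to V$ by

$$\sigma_m(v,w)=(v_1,\dots,v_m,w,v_{m+1},\dots).$$

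We have $\max(|v|,\|w\|)\le|\sigma_m(v,w)|\le|v|+\|w\|$, and the range is dense. So the $\sigma_m$ are admissible isomorphisms. For finitely supported $v$ and $\psi$ and large $m$, we have $\sigma_m(v,0)=v$ and $\sigma_m^*\psi=(\psi,0)$. Such $v$ and $\psi$ are dense in $V$ and $V^*$. Since $Y=X\oplus W\cong Z\oplus V\oplus W$, the maps $R_m=I_Z\oplus\sigma_m$ satisfy (3.2). $\square$

**Lemma 3.5.** *Consider a dilation for which admissible isomorphisms $R_m$ satisfying (3.2) exist. Suppose that there are uniformly bounded linear operators $A_n:Y\to X$ and $B_n:X\to Y$ such that, in norm and for all $y\in Y$, $\varphi\in Y^*$,*

$$A_ny-J_ny\to0,\quad B_nJ_ny\to y,\quad B_n^*\varphi-J'_n\varphi\to0,\quad A_n^*J_n'\varphi\to\varphi.\tag{3.4}$$

*Then the dilation is realized by an admissible sequence.*

**Proof.** We imitate the factorization of a quarter turn into three shears. Regard $\alpha_n=A_n(I-P)$ and $\beta_n=(I-P)B_nP$ as operators on $Y$. Both have square zero, so

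$$M_n=(I-\beta_n)(I+\alpha_n)(I-\beta_n)$$

is an admissible sequence of automorphisms of $Y$. Below, $\approx$ means that the difference tends to $0$ in norm.

Let $y=x+w$ with $x=Py$. Since $J_nx\to x$, (3.4) gives $B_nx\to x$, and so $\beta_ny\to0$. Next, $(I+\alpha_n)y=x+A_nw+w\approx J_ny+w$. Finally, $\beta_n(J_ny+w)=(I-P)B_nJ_ny\to w$. Therefore $M_ny\approx J_ny$.

Let $\varphi=\xi+\psi$ with $\xi=P^*\varphi$. Since $J'_n\varphi\in X^*$, we have $\beta_n^*J'_n\varphi=0$ and $\alpha_n^*J'_n\varphi=(I-P^*)A_n^*J_n'\varphi\to\psi$. Also $\beta^*_n\psi=B_n^*\psi\approx J'_n\psi$. Therefore

$$M_n^*J_n'\varphi\approx J_n'\varphi+\psi-J'_n\psi\approx\xi+\psi=\varphi .$$

Take dense sequences $(y^i)$ in $Y$ and $(\varphi^i)$ in $Y^*$. By (3.2), we can choose $m(n)$ so that, for $i\le n$,

$$\|R_{m(n)}J_ny^i-J_ny^i\|\le1/n,\qquad\|R^*_{m(n)}J'_n\varphi^i-J'_n\varphi^i\|\le1/n .$$

Then $S_n=R_{m(n)}M_n$ satisfies (3.1) on dense sets, and hence everywhere. $\square$

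**Theorem 3.6.** *For a separable reflexive space $X$, the following are equivalent.*

*(i) For every sequence of convex functions $f_n$ on $X$, there are a subsequence and admissible automorphisms $T_n$ such that $f_n\circ T_n$ Mosco converges.*

*(ii) For any countably many sequences of functions $(f_n^i)_n$ on $X$, there are a subsequence and admissible automorphisms $T_n$ such that every $f^i_n\circ T_n$ converges in the relaxed Mosco sense.*

*(iii) For any countably many bounded sequences $(x^i_n)_n$ in $X$ and $(\xi^i_n)_n$ in $X^*$, there are a subsequence and admissible automorphisms $T_n$ such that all the sequences $T_n^{-1}x_n^i$ and $T_n^*\xi^i_n$ converge in norm.*

*These conditions imply (C). If $X$ has the uniform approximation property, they are equivalent to (C).*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Lemma 2.3.

Assume (iii). The proof of Theorem 2.4 shows that every separable space finitely representable in $X$ embeds isomorphically in $X$. Thus $X$ is superreflexive. Given any dilation, apply (iii) to the sequences $J_ny$ and $J'_n\varphi$, with $y$ and $\varphi$ in countable dense sets. Along a subsequence, the limits

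$$Ey=\lim T_n^{-1}J_ny,\qquad E'\varphi=\lim T_n^*J_n'\varphi$$

then exist for all $y$ and $\varphi$. They define bounded linear operators with $\langle E'\varphi,Ey\rangle=\langle\varphi,y\rangle$. Hence $Q=(E')^*:X\to Y$ satisfies $QE=I$, and $Y$ is isomorphic to a complemented subspace of $X$. Moreover, $A_n=T_nE$ and $B_n=QT_n^{-1}$ satisfy (3.4).

Every separable complemented subspace of $X_{\mathcal U}$ is contained, and hence complemented, in the space $Y$ of some normal pair. Since $\mathcal U$ was arbitrary, Lemma 2.1 and the preceding paragraph prove (C).

To obtain (ii), choose a pair that belongs to the rich families of both Proposition 2.2 and Lemma 3.4. Take the dilation given by Proposition 2.2, and pass to a subsequence along which (3.4) holds. By Lemma 3.5 the dilation is realized, and (ii) follows.

Finally, assume (C) and the uniform approximation property, and choose the dilation in the same way. To prove (ii), we only need to construct $A_n$ and $B_n$. The space $Y$ is complemented in $X_{\mathcal U}$, so it has the bounded approximation property. Hence there is a bounded sequence of finite-rank operators $K_k$ on $Y$ that tends strongly to $I$. By reflexivity, $K_k^*$ tends weakly to $I$. After passing to convex combinations, we may assume that $K_k^*$ also tends strongly to $I$.

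For fixed $k$, write $K_ky=\sum_a\langle\varphi^a,y\rangle y^a$ and put

$$A_{n,k}y=\sum_a\langle\varphi^a,y\rangle J_ny^a,\qquad B_{n,k}x=\sum_a\langle J_n'\varphi^a,x\rangle y^a .$$

We have $\|\sum c_aJ_ny^a\|\to\|\sum c_ay^a\|$ uniformly for bounded coefficients $c_a$, and likewise for $J_n'$. Thus $\limsup_n\|A_{n,k}\|$ and $\limsup_n\|B_{n,k}\|$ are at most $\|K_k\|$. By (1.1) and (1.2), as $n\to\infty$,

$$A_{n,k}y-J_nK_ky\to0,\qquad B_{n,k}J_ny\to K_ky,$$

$$B^*_{n,k}\varphi-J'_nK_k^*\varphi\to0,\qquad A^*_{n,k}J_n'\varphi\to K_k^*\varphi .$$

Letting $k=k(n)$ tend to infinity slowly enough, we obtain uniformly bounded operators that satisfy (3.4) on countable dense sets, and hence everywhere. $\square$

We do not know whether (C) is sufficient without the uniform approximation property. The following examples show that Theorems 2.4, 3.2 and 3.6 describe three different classes of spaces, even up to isomorphism.

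**Example 3.7.** Let $1<p<\infty$. The Sobolev spaces $W^{m,p}(\mathbb R^d)$ are isomorphic to $L^p[0,1]$, so they satisfy the conditions of Theorem 3.6. For $p\ne2$, the superreflexive space $\ell^p$ does not. Indeed, $\ell^2$ is finitely representable in $\ell^p$ by Dvoretzky's theorem, but it does not embed in $\ell^p$.

**Example 3.8.** Let $X$ be the $\ell^2$-sum of the spaces $\ell_{p_k}^{m_k}$, where $p_k\to2$ and $m_k^{|1/p_k-1/2|}\to\infty$. Then $X$ is not isomorphic to a Hilbert space. Spaces of this type are studied in [16].

In any ultrapower of $X$, an element of $\ker P$ can be represented by vectors whose supports move to infinity. By Clarkson's inequalities, $\ker P$ satisfies the parallelogram law. So every ultrapower is $X\oplus H$ with $H$ a Hilbert space. Also $X\cong X\oplus\ell^2$, since $\ell^2$ is complemented in $X$. Hence $X$ satisfies (C) and has the uniform approximation property, and Theorem 3.6 applies.

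However, no equivalent norm on $X$ has an oligomorphic group of isometries $G$. Otherwise, take the invariant norm of Theorem 1.2. For such a norm, the theorem of de Leeuw and Glicksberg [12] gives a projection $E$ in the weak operator closure of $G$ that commutes with $G$ and whose range consists of vectors with relatively compact orbits. As $G$ is oligomorphic, the unit ball of this range is totally bounded, so $E$ has finite rank. If $g_n\to E$ in the weak operator topology, then $x\mapsto(g_nx)_{\mathcal U}$ embeds $\ker E$ in $H$. This would make $X$ isomorphic to a Hilbert space.

## 4. Mosco compactness of convex integral functionals

Let $S$ be a compact metric space. The functionals studied in [5] have the form

$$I_n(u,A)=\int_Af_n(D_nu,s)\,P_n(ds),\tag{4.1}$$

where $A\subset S$ and the $P_n$ are probability measures. If the $D_n$ are linear and the integrands are nonnegative, convex in the first variable and Borel in the second, then $I_n$ is convex in $u$ and is a Borel measure in $A$. For such functionals a bound on bounded sets is enough for compactness up to isometries. We need no weak equi-lower semicontinuity and no common dominating measure.

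**Theorem 4.1.** *Let $G$ be an oligomorphic group of linear isometries of a separable reflexive space $X$. Suppose that $I_n(u,\cdot)$ is a nonnegative Borel measure on $S$ for every $u\in X$, that $I_n(\cdot,A)$ is convex for every Borel set $A$, and that*

$$M_R=\sup_n\ \sup_{\|u\|\le R}I_n(u,S)<\infty\qquad\text{for every }R .$$

*Then there are a subsequence, $g_n\in G$, a probability measure $P_0$ on $S$ and a Borel function $h:X\times S\to[0,\infty]$ such that, for every continuous $\eta\ge0$ on $S$, the functionals*

$$u\mapsto\int_S\eta(s)\,I_n(g_nu,ds)$$

*converge, both pointwise and in the sense of Mosco, to $u\mapsto\int_S\eta(s)h(u,s)\,P_0(ds)$.*

**Proof.** Put $f_n^\eta(u)=\int\eta\,dI_n(u,\cdot)$. These functions are convex and nonnegative, and on the ball of radius $R+1$ they are bounded by $M_{R+1}\|\eta\|_\infty$. Hence they are Lipschitz with that constant on the ball of radius $R$.

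Apply Theorem 3.2(ii) to a countable dense set of functions $\eta\geq 0$. For these $\eta$, the sequence $f^\eta_n\circ g_n$ Mosco converges. By the Lipschitz bound, it converges pointwise to the same limit. On the ball of radius $R$ we have $|f_n^\eta-f_n^{\eta'}|\le M_R\|\eta-\eta'\|_\infty$. Since weakly convergent sequences are bounded, both convergences extend to every continuous $\eta\ge0$.

For fixed $u$, the limit is nonnegative, additive and positively homogeneous in $\eta$. It therefore equals $\int\eta\,d\mu_u$ for a finite measure $\mu_u$. The Lipschitz bound shows that $u\mapsto\mu_u$ is Lipschitz on bounded sets for the total variation norm. Take a dense sequence $(u_i)$ in $X$ and a probability measure $P_0$ with $\mu_{u_i}\ll P_0$ for all $i$. Then $\mu_u\ll P_0$ for all $u$.

Let $h_i\ge0$ be a Borel density of $\mu_{u_i}$, and let $i_k(u)$ be the first index with $\|u-u_i\|<2^{-k}$. The function $h(u,s)=\limsup_kh_{i_k(u)}(s)$ is Borel. For each $u$, the functions $h_{i_k(u)}$ tend to $d\mu_u/dP_0$ in $L^1(P_0)$ with summable errors, and hence almost everywhere. Thus $h(u,\cdot)$ is a density of $\mu_u$. $\square$

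**Remark:** The first part of the proof applies to any sequence of convex functions $f_n$ on such a space that is uniformly bounded on bounded sets. Along a subsequence we get

$$\liminf\big(f_n(g_nx_n)-f_n(g_nx)\big)\ge0$$

whenever $x_n$ converges weakly to $x$. For these sequences, the sequential form of the equi-lower semicontinuity assumed in [5] can thus always be arranged by isometries.

Our last result describes the limit dynamics when the energies themselves need not Mosco converge.

**Proposition 4.2.** *Let $f_n\ge0$ be convex lsc. functions on a separable Hilbert space. Let $u_n$ solve $u_n'\in-\partial f_n(u_n)$ with $u_n(0)=x_n$, where $\sup_n(\|x_n\|+f_n(x_n))<\infty$. Then there are a subsequence, orthogonal maps $g_n$, a proper convex lsc. function $F$ and a solution of $u'\in-\partial F(u)$ such that $g_n^{-1}u_n\to u$ in norm, uniformly on bounded time intervals. Moreover, there is a linear contraction $Q$ such that $u_n(t)$ converges weakly to $Qu(t)$ for every $t\ge0$.*

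**Proof.** Apply Theorem 3.2(ii) to $f_n$ and to the indicator functions of $\{x_n\}$. We may assume that $g_n^{-1}x_n$ converges weakly to some $x$, and that $g_n$ converges in the weak operator topology to some $Q$. Mosco convergence of the indicator functions forces $g_n^{-1}x_n\to x$ in norm.

The Mosco limit $F$ of $f_n\circ g_n$ is nonnegative and finite at $x$. The curve $g_n^{-1}u_n$ is the gradient flow of $f_n\circ g_n$. By [2, Theorems 3.66 and 3.74], Mosco convergence to a proper function, together with norm convergence of the initial values to a point of its domain, gives locally uniform convergence of the flows. Finally, $\|u_n(t)-g_nu(t)\|\to0$, and $g_nu(t)$ converges weakly to $Qu(t)$. $\square$
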